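# Entropic Barriers for Posterior Sampling in Overfitted Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Gaussian mixtures are commonly fitted by the Gibbs sampler, often with more components than the data require. It is natural to ask whether this sampler mixes in time polynomial in the sample size $n$ and the number of components $k$ when the data come from the model, the start is warm, and label switching is ignored.

We show that it does not. Let the components have unknown means and unknown diagonal covariances in $\mathbb R^d$, and let the true mixture have $k_0\ge2$ components. For every fixed Dirichlet parameter and all large $k$, the posterior splits into $k_0$ modes of comparable mass that are not related by relabeling. In each mode, almost all fitted components gather at one true component.

The modes are joined by paths along which the likelihood is constant. Nevertheless, as $n\to\infty$, the Gibbs sampler, the collapsed Gibbs sampler, the Langevin diffusion and all local samplers need time at least $n^{(1-o(1))\Gamma_k}$ to pass between them. Here $\Gamma_k$ is an explicit constant times $k^{d/(d+1)}$, and $o(1)$ refers to $k\to\infty$. In one dimension, $\Gamma_k\approx0.507\sqrt k$. For the class of local samplers the exponent is sharp, including its constant.

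**Keywords:** Gaussian mixtures; Gibbs sampler; mixing time; singular learning theory; local learning coefficient

## 1. Introduction

Gaussian mixtures are among the basic models for clustering and density estimation. Their posterior distributions are usually explored by the Gibbs sampler [6], and the number of components is often set generously because its true value is unknown [19, 21]. The sampler may fail to visit all relabeled copies of a mode [4]. This failure does not affect label-invariant quantities, and it has been argued that simple samplers are therefore adequate [8]. This leads to the following question.

> *If the data are drawn from the model and the chain has a warm start, does the Gibbs sampler mix, up to relabeling, in time polynomial in the sample size $n$ and the number of components $k$?*

Tosh and Dasgupta [20] proved lower bounds for the collapsed Gibbs sampler on unlabeled partitions. Their bounds concern a known common variance, specially constructed data, and the worst starting point. One of them contains an entropic factor, the cost of emptying a component under a large Dirichlet parameter. On the positive side, Mou et al. [17] gave a polynomial-time sampler for a power posterior of a symmetric two-component mixture. Faster non-reversible samplers are studied in [1], and the sampling of labels under a common variance in [2]. To our knowledge, the question above has remained open.

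There is a reason to expect a positive answer in the overfitted case. The parameters that realize the true distribution form a connected set, so no energy barrier separates them. For potentials with a connected smooth manifold of minima and a local Polyak–Łojasiewicz inequality, Gong, He and Shen [10] obtained Poincaré constants that stay bounded at low temperature.

Mixtures, however, are singular models. The posterior mass near a realization parameter is governed by its local learning coefficient [16, 22], which varies from point to point. Wang and Zhu [23] computed transition times between singular wells separated by a positive energy barrier. Larsson [15] derived a candidate limit for Langevin dynamics along a singular zero set. Di Carlo, Goddard and Schwab [5] observed entropic confinement between connected minima of neural networks in experiments.

In this paper we answer the question in the negative. We prove that the local learning coefficient itself forms a barrier, and we determine the height of this barrier to leading order in $k$. The height is unbounded in $k$. Hence no bound of the form $C(k)\,n^{C_0}$ holds with $C_0$ independent of $k$. This is so for every true mixture with at least two components, separated or not, and for the usual conjugate priors.

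The barrier comes from the heat equation, which lets changes of means cancel changes of variances [13]. Because of these cancellations, a cluster of $j$ fitted components costs only about $j^{d/(d+1)}\log n$ in free energy. This cost is concave, so one large cluster is much cheaper than two clusters of half the size. We bound the cost from above by the counting technique of Kurumadani [14], and we prove a lower bound with the same leading constant.

Section 2 states the main result, and Section 3 applies it to standard samplers. Section 4 contains the proof, with two propositions deferred to the appendices. Section 5 lists remaining questions.

### Notation and assumptions

For $u=(\mu,v)\in\mathcal U:=\mathbb R^d\times(0,\infty)^d$, let $\varphi_u$ be the normal density with mean $\mu$ and covariance $\operatorname{diag}(v)$. The model and the true distribution are
$$
p_\theta=\sum_{i=1}^k w_i\varphi_{u_i},\qquad q=\sum_{l=1}^{k_0}w_l^*\varphi_{u_l^*}.
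$$
Here $\theta=(w,u_1,\dots,u_k)$, $k_0\ge2$, the $w_l^*$ are positive, and the $u_l^*$ are distinct.

Under the prior $\pi$, the weights follow the Dirichlet distribution with parameters $(\alpha,\dots,\alpha)$, where $\alpha>0$. The $u_i$ are independent of the weights and i.i.d. Their density on $\mathcal U$ is assumed to be continuous and positive near each $u_l^*$. The normal–inverse-gamma prior is an example.

The data $X_1,\dots,X_n$ are i.i.d. from $q$. For a set $S$ of parameters, put
$$
Z_n(S):=\int_S\prod_{t=1}^n\frac{p_\theta(X_t)}{q(X_t)}\,d\pi(\theta).
$$
We write $Z_n$ for the integral over all parameters, so that the posterior is $\Pi_n(S)=Z_n(S)/Z_n$.

The symbols $O_P$ and $o_P$ refer to the data, with $n\to\infty$ and $k$ fixed. Constants in $\lesssim$ and $\asymp$ do not depend on $n$ or $\varepsilon$. We set
$$
\beta:=\frac d{d+1},\qquad c_d:=\frac{(3(d+1))^{\beta}}{(d!)^{1/(d+1)}},\qquad \eta_k:=k^{2\beta-1}=k^{\frac{d-1}{d+1}}.
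$$
Constants in $O(\eta_k)$ depend only on $(d,\alpha,k_0)$.

Fix $0<\delta<\min_{l\ne l'}|u_l^*-u_{l'}^*|$. Let $U_l\subset\mathcal U$ be closed balls centered at the $u_l^*$, with a common and sufficiently small radius. In particular, their diameters are at most $\delta$ and their mutual distances exceed $\delta$. The occupation numbers
$$
N_l(\theta):=\#\{i: u_i\in U_l\}
$$
are invariant under relabeling.

**Definition 1.1 (local sampler).** A *local sampler* is a Markov kernel $\theta\mapsto\theta'$ that leaves $\Pi_n$ invariant and has the following property. After a suitable relabeling, $|u_i'-u_i|\le\delta$ for all but at most $k^\beta$ indices $i$.

The kernel may depend on the data in any way. In one step it may permute the labels, replace all the weights, and move $k^\beta$ components anywhere.

We use the following standard consequence of resolution of singularities.

**Theorem 1.1** ([12], [22, Chapters 2, 4 and 7]). *Let $F(w,u)\not\equiv0$ be a real analytic map near $(a,0)$, where $a\in[0,\infty)^j$ and $F(a,0)=0$. There are $\Lambda>0$ and an integer $\kappa\ge0$ such that, for every sufficiently small neighborhood $V$ of $(a,0)$,*
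$$
\int_{V\cap\{w>0\}}\mathbf 1\{|F|\le\varepsilon\}\prod_iw_i^{\alpha-1}\,dw\,du\asymp\varepsilon^{\Lambda}\Bigl(\log\frac1\varepsilon\Bigr)^{\kappa}\qquad(\varepsilon\to0).
$$

Non-integer $\alpha$ causes no difficulty. A simultaneous resolution of $|F|^2$ and the $w_i$ reduces the integral to integrals of monomials with real exponents greater than $-1$.

## 2. Main Theorem

Define
$$
\Gamma_k:=\frac{2^{1/(d+1)}-1}{2}\,c_d\,k^{\beta},\qquad \sigma:=\lfloor k^\beta\rfloor,\qquad s:=\bigl\lceil(1+c_d/\alpha)k^\beta\bigr\rceil,
$$
and
$$
D_l:=\{N_l\ge k-\sigma\},\qquad A_l:=\{N_l>k/2+s\},\qquad B:=\Bigl\{\max_lN_l\le k/2+s\Bigr\}.
$$
The sets $A_1,\dots,A_{k_0},B$ partition the parameter space, and $D_l\subset A_l$ when $k$ is large.

**Main Theorem.** *There are constants $C$ and $k_1$, depending only on $(d,\alpha,k_0)$, such that the following statements hold for every $k\ge k_1$, with $\Gamma^\pm:=\Gamma_k\pm C\eta_k$.*

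1. *We have $\Pi_n(D_1\cup\dots\cup D_{k_0})=1-o_P(1)$, and $1/\Pi_n(D_l)=O_P(1)$ for every $l$.*
2. *We have $\Pi_n(B)=o_P(n^{-\Gamma^-})$.*
3. *Start a local sampler from $\Pi_n(\cdot\mid D_l)$. The probability that it leaves $A_l$ within $n^{\Gamma^-}$ steps is $o_P(1)$, uniformly over local samplers.*
4. *There is a reversible local sampler whose law after $\lceil n^{\Gamma^+}\rceil$ steps is within $o_P(1)$ of $\Pi_n$ in total variation, uniformly over initial laws $\nu\le(\log n)\Pi_n$.*

By (1), the initial law in (3) has density $O_P(1)$ with respect to the posterior, so it is a warm start. Table 1 gives the exponent in low dimensions.

**Table 1.** The exponent of the mixing time.

| $d$ | $\Gamma_k$ | error term |
|---|---|---|
| 1 | $(\sqrt3-\sqrt{3/2})\,k^{1/2}\approx0.507\,k^{1/2}$ | $O(1)$ |
| 2 | $\approx0.446\,k^{2/3}$ | $O(k^{1/3})$ |
| 3 | $\approx0.390\,k^{3/4}$ | $O(k^{1/2})$ |

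**Remark 2.1.** The number $\Gamma_k$ can be read as the height of a mountain pass. If $j_l$ components sit at $u_l^*$ and the weights are chosen optimally, the local learning coefficient is about $\frac{c_d}2\sum_lj_l^\beta$. Its minimum is about $\frac{c_d}2k^\beta$. A chain that transfers the components gradually must pass through a state in which no cluster holds much more than half of them. There the coefficient is at least about $c_d(k/2)^\beta$, and the difference is $\Gamma_k$. The picture resembles the motion of the condensate in a zero-range process [3].

**Remark 2.2.** Statements (1) and (3) also apply to a chain started from an exact posterior draw. With high probability, such a chain spends its first $n^{\Gamma^-}$ steps in a single $A_l$. Its time averages then estimate the posterior probability of $A_l$ as $1$, although the true value is bounded away from $1$ in probability.

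**Remark 2.3.** Rousseau and Mengersen [19] showed that a small Dirichlet parameter empties the redundant components. Their theorem assumes a second-order identifiability condition. The heat equation violates this condition when the variances are unknown, so their result does not conflict with ours.

## 3. Lower bounds for standard samplers

The Gibbs sampler is not local, because all of its empty components may jump at once. We now show that the lower bound still holds for it and for two other dynamics. Let $z\in\{1,\dots,k\}^n$ denote the latent labels of the observations.

- **Gibbs sampler.** Draw $z$ given $\theta$ and the data. Then update $\theta$ by any kernel that preserves its conditional law given $z$ and the data. This includes an exact conjugate draw and separate updates of weights, means and variances.
- **Collapsed Gibbs sampler.** The state is $z$. One step resamples one label given the other labels and the data.
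- **Langevin diffusion.** This is a $\Pi_n$-reversible Markov process whose Dirichlet form equals $\int|\nabla F|^2d\Pi_n$ on bounded Lipschitz functions $F$.

In each case we draw $\theta_0$ from $\Pi_n(\cdot\mid D_l)$. For the collapsed sampler, we then draw $z_0$ given $\theta_0$ and the data.

**Theorem 3.1.** *Let $k\ge k_1$. For each of the three dynamics, and uniformly over $t\le n^{\Gamma^-}$, the total variation distance on label-invariant events between the law at time $t$ and the stationary law is at least*
$$
1-\Pi_n(D_l)-o_P(1).
$$
*For the lightest mode $D_l$, this is at least $1-1/k_0-o_P(1)$.*

*Proof.* For the collapsed sampler, attach to each $z_t$, $t\ge1$, a fresh draw $\theta_t$ given $z_t$ and the data. The probability that $\theta_t\in A_l$ is then the mean of a label-invariant function of $z_t$ with values in $[0,1]$. By the Main Theorem, $\Pi_n(A_l)\le\Pi_n(D_l)+o_P(1)$. In all three cases it therefore suffices to show that $\theta_t\in A_l$ with probability $1-o_P(1)$.

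*The two Gibbs samplers.* Let $Q_n$ be the probability, given the data and in stationarity, that one step goes from $\theta\in A_l$ to $\theta'\in\bigcup_{l'\ne l}A_{l'}$. The probability of leaving $A_l$ within $T$ steps is at most
$$
T\,\frac{\Pi_n(B)+Q_n}{\Pi_n(D_l)}.\tag{3.1}
$$

Consider the joint Bayesian law, in which $\theta\sim\pi$, the pair $(z,X)$ is generated from $\theta$, and the sampler makes one step to $(\theta',z')$. For the first sampler we set $z'=z$. In both cases $(\theta',z',X)$ has the same law as $(\theta,z,X)$, and $z'$ differs from $z$ in at most one entry. Since $Z_n$ is the marginal density of the data divided by their true density, $\mathbb E_q[Z_nQ_n]$ equals the joint probability of a step from $A_l$ to another $A_{l'}$.

The densities $\varphi_{u_l^*}$ are linearly independent and the balls are small. Hence there is a bounded function $b$ with $\int b\,\varphi_u\ge1$ for $u\in U_l$ and $\int b\,\varphi_u\le-1$ on the other balls. Let $n_i$ be the number of observations with label $i$, and let $\bar b_i$ be the average of $b$ over them. Call $(\theta,z,X)$ *typical* if, for every $i$,
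$$
w_i\ge n^{-1/2}\ \Rightarrow\ n_i\ge\tfrac12\sqrt n,\qquad\quad n_i\ge\tfrac14\sqrt n\ \Rightarrow\ \Bigl|\bar b_i-\int b\,\varphi_{u_i}\Bigr|\le\tfrac12 .
$$
By the Chernoff and Hoeffding inequalities, both triples are typical except with probability $O(e^{-c\sqrt n})$.

Suppose that both are typical, that $w_i\ge n^{-1/2}$, and that $u_i\in U_l$. Then $\bar b_i\ge1/2$, and one change of label alters $\bar b_i$ by $O(n^{-1/2})$. So for large $n$, $u_i'$ lies in no other ball.

A step from $A_l$ to $A_{l'}$ moves more than $2s$ components from $U_l$ to $U_{l'}$. On the typical event, all of them have weight below $n^{-1/2}$. The Dirichlet probability that $2s$ weights are this small is $O(n^{-\alpha s})$. Thus $Z_nQ_n=O_P(n^{-\alpha s})$.

By (4.3) below, $1/Z_n=O_P(n^{c_dk^\beta/2+O(\eta_k)})$. Moreover $\alpha s\ge(c_d+\alpha)k^\beta$ and $\Gamma_k\le c_dk^\beta/2$. Hence $Q_n=o_P(n^{-\Gamma_k})$, after enlarging $k_1$ if necessary. So (3.1) is $o_P(1)$ for $T=n^{\Gamma^-}$.

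*The Langevin diffusion.* Let $\chi:\mathcal U\to[0,1]$ be Lipschitz, equal to $1$ on $U_l$ and to $0$ on the other balls. Let $F$ be the truncation to $[0,1]$ of
$$
\frac{\sum_i\chi(u_i)-(k/2-s)}{2s}.
$$
Then $F=1$ near every point of $A_l$, and $F=0$ near every point of the other $A_{l'}$. In stationarity, the spectral theorem gives
$$
\mathbb E\bigl(F(\theta_t)-F(\theta_0)\bigr)^2\le2t\int|\nabla F|^2d\Pi_n\lesssim t\,\Pi_n(B).
$$
From our initial law, the probability that $\theta_t\notin A_l$ is therefore $\lesssim(t+1)\Pi_n(B)/\Pi_n(D_l)=o_P(1)$. ∎

## 4. Proof of the Main Theorem

The proof has four steps. Step 1 computes prior volumes near realization parameters, and Step 2 converts them into marginal likelihoods. Step 3 proves (1)–(3), and Step 4 proves (4). Throughout, $k$ is large in terms of $(d,\alpha,k_0)$.

### Step 1: Local volumes

We first compactify the parameter space. Let $\bar{\mathcal U}$ be the one-point compactification of $\mathbb R^d\times[0,\infty)^d$. For finite $u$, regard $\varphi_u$ as a possibly degenerate normal law on $\bar{\mathcal X}:=\mathbb R^d\cup\{\infty\}$. Let $\varphi_\infty$ be the point mass at $\infty$. Then $u\mapsto\varphi_u$ is weakly continuous, and the resulting parameter space $\bar\Theta$ is compact. Put
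$$
\rho(\theta):=\|p_\theta-q\|_{TV},\qquad\Theta^*:=\rho^{-1}(0).
$$

Define the *heat polynomials* $P_h$, $h\in\mathbb Z_{\ge0}^d$, on $\mathbb R^{2d}$ by
$$
\exp\Bigl(\sum_{r=1}^d\bigl(\mu_r\xi_r+\tfrac12v_r\xi_r^2\bigr)\Bigr)=\sum_hP_h(\mu,v)\frac{\xi^h}{h!}.
$$
They satisfy $P_h(t\mu,t^2v)=t^{|h|}P_h(\mu,v)$.

Consider a cluster of $j\le k$ components with a reference weight vector $a\in[0,\infty)^j\setminus\{0\}$. Let $u_i\in\mathbb R^{2d}$ now denote displacements from the center of the cluster, and set
$$
M_0:=\sum_i(w_i-a_i),\qquad M_h:=\sum_iw_iP_h(u_i)\quad(h\ne0).
$$
By Hilbert's basis theorem, there is an $R$ such that the $M_h$ with $1\le|h|\le R$ generate the ideal of all $M_h$ with $h\neq0$, for every $j\le k$. Let $\Lambda(a)$ and $\kappa(a)$ be given by Theorem 1.1 for $F=(M_h)_{|h|\le R}$. They do not change when $a$ is multiplied by a positive number.

For $\theta\in\Theta^*$, let $j_l$ be the number of indices $i$ with $u_i=u_l^*$, and let $a_l$ be the vector of their weights. Call the remaining $e=k-\sum_lj_l$ components *strays*. As shown in Appendix A, the entries of $a_l$ sum to $w_l^*$, and the strays have weight zero. Define
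$$
2\lambda(\theta):=\sum_l\Lambda(a_l)+\alpha e-1,\qquad v_\theta(\varepsilon):=\varepsilon^{2\lambda(\theta)}\Bigl(\log\frac1\varepsilon\Bigr)^{\sum_l\kappa(a_l)}.\tag{4.1}
$$

**Proposition 4.1.**

(i) *There is a continuous map $f$ from $\bar{\mathcal X}$ to a Euclidean space such that $|\int f\,d(p_\theta-q)|\asymp\rho(\theta)$ on $\bar\Theta$.*

(ii) *Every $\theta\in\Theta^*$ has a neighborhood $V$ with $\pi(V\cap\{\rho\le\varepsilon\})\lesssim v_\theta(\varepsilon)$.*

(iii) *If $\theta\in\Theta^*$ has no strays, then $\pi\{\theta'\in V:\mathrm{KL}(q\|p_{\theta'})\le\varepsilon^2\}\gtrsim v_\theta(\varepsilon)$ for every neighborhood $V$ of $\theta$.*

**Proposition 4.2.** *For every $j\ge1$, all nonzero $a\in[0,\infty)^j$ satisfy $\Lambda(a)\ge c_dj^\beta-O(\eta_j)$, and some $a$ satisfies $\Lambda(a)\le c_dj^\beta+O(\eta_j)$.*

These are proved in Appendices A and B, respectively.

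### Step 2: Marginal likelihoods

**Lemma 4.3.** *Let $S\subset\bar\Theta$ be measurable.*

(a) *If $\pi(S\cap\{\rho\le\varepsilon\})\lesssim\varepsilon^{2\lambda}(\log\frac1\varepsilon)^\kappa$ as $\varepsilon\to0$, with $\lambda,\kappa\ge0$, then $Z_n(S)=O_P(n^{-\lambda}(\log n)^\kappa)$.*

(b) *If $\pi\{\theta\in S:\mathrm{KL}(q\|p_\theta)\le1/n\}\ge v_n>0$, then $v_n/Z_n(S)=O_P(1)$.*

*Proof.* We use the testing and prior-mass arguments familiar from [9].

(a) Let $\Omega_L$ be the event that the sample mean of $f$ is within $L/\sqrt n$ of $\int f\,dq$. Its probability under $q$ tends to $1$ as $L\to\infty$, uniformly in $n$. By Hoeffding's inequality and Proposition 4.1(i), its probability under $p_\theta$ is at most $C_Le^{-cn\rho(\theta)^2}$. Hence
$$
\mathbb E_q[\mathbf 1_{\Omega_L}Z_n(S)]\le C_L\int_0^\infty2cn\varepsilon\,e^{-cn\varepsilon^2}\pi(S\cap\{\rho\le\varepsilon\})\,d\varepsilon\lesssim n^{-\lambda}(\log n)^\kappa.
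$$
Now apply Markov's inequality.

(b) Let $\bar\pi$ be the prior conditioned on the set in (b), and put $Y:=\int\sum_t\log(q/p_\theta)(X_t)\,d\bar\pi$. Jensen's inequality gives $Z_n(S)\ge v_ne^{-Y}$ and $\mathbb Ee^{-Y}\le1$. The latter implies $\mathbb EY^-\le1$. Since $\mathbb EY\le1$, we get $\mathbb EY^+\le2$, and so $Y^+=O_P(1)$. ∎

### Step 3: The modes and the bottleneck

Let $0\le x\le k/2$, and let $\theta\in\Theta^*$ satisfy $\max_lj_l\le k-x$. We claim that
$$
2\lambda(\theta)\ge c_d\bigl((k-x)^\beta+x^\beta\bigr)-O(\eta_k).\tag{4.2}
$$
If $e>k/2$, the term $\alpha e$ in (4.1) alone gives this. Otherwise $(j_1,\dots,j_{k_0},e)$ is majorized by $(k-x,x,0,\dots,0)$. Then (4.2) follows from Proposition 4.2, the bound $\alpha e\ge c_de^\beta-O(1)$, and the concavity of $t^\beta$.

In the other direction, take $j_1=k-k_0+1$ and $j_l=1$ for $l>1$, with the weights supplied by Proposition 4.2. This point has $2\lambda(\theta)\le c_dk^\beta+O(\eta_k)$. Proposition 4.1(iii) and Lemma 4.3(b) give
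$$
1/Z_n=O_P\bigl(n^{c_dk^\beta/2+O(\eta_k)}\bigr).\tag{4.3}
$$

Let $S_x:=\{\max_lN_l\le k-x\}$. Every point of $\Theta^*$ in the closure of $S_x$ has $\max_lj_l\le k-x$. Cover these points by finitely many of the neighborhoods in Proposition 4.1(ii). On the rest of the closure, $\rho$ is bounded below by Proposition 4.1(i). Lemma 4.3(a) and (4.2) now give
$$
Z_n(S_x)=O_P\Bigl(n^{-\frac{c_d}2((k-x)^\beta+x^\beta)+O(\eta_k)}\Bigr),\tag{4.4}
$$
where the logarithms are absorbed in the error term.

*Proof of (2).* We have $B=S_x$ with $x=k/2-s$. Since $sk^{\beta-1}=O(\eta_k)$,
$$
(k-x)^\beta+x^\beta\ge2^{1-\beta}k^\beta-O(\eta_k).
$$
Combining (4.3) and (4.4) gives $\Pi_n(B)=O_P(n^{-\Gamma_k+O(\eta_k)})$. This proves (2) for a large enough $C$.

*Proof of (1).* For $x\le k/2$ we have $(k-x)^\beta\ge k^\beta-xk^{\beta-1}\ge k^\beta-2^{\beta-1}x^\beta$. With $x=k^\beta$, it follows that
$$
(k-x)^\beta+x^\beta\ge k^\beta+(1-2^{\beta-1})k^{\beta^2}.\tag{4.5}
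$$
Since $\beta^2>2\beta-1$, the last term dominates $\eta_k$. The complement of $\bigcup_lD_l$ lies in $S_{k^\beta}$, and therefore
$$
1-\Pi_n\Bigl(\bigcup_lD_l\Bigr)=O_P(n^{-1}).\tag{4.6}
$$

It remains to compare the modes. Cover $\Theta^*$ by finitely many neighborhoods from Proposition 4.1(ii). Among their centers, let $\theta^0$ be one whose function $v_\theta$ has the largest order as $\varepsilon\to0$. Lemma 4.3(a) gives
$$
Z_n=O_P\bigl(v_{\theta^0}(n^{-1/2})\bigr).\tag{4.7}
$$

Move all strays of $\theta^0$ to $u_1^*$, keeping their weights zero, and call the result $\theta^1$. In the integral that defines the exponents of the enlarged cluster, restrict the $e$ new weights to $[0,c\varepsilon]$ for a small $c$. This changes each $M_h$ by $O(c\varepsilon)$ and costs a factor $\asymp\varepsilon^{\alpha e}$. Hence $v_{\theta^1}\gtrsim v_{\theta^0}$.

By (4.3) and (4.7), $2\lambda(\theta^1)\le c_dk^\beta+O(\eta_k)$. By (4.2) and (4.5), one cluster of $\theta^1$ therefore has at least $k-\sigma$ members.

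Now fix any $l$. Exchange this large cluster with the cluster at $u_l^*$, and rescale the two weight vectors to the required totals. The new point lies in $\Theta^*$, has no strays, and has the same function $v_\theta$, because $\Lambda$ and $\kappa$ are scale invariant. The set $D_l$ is a neighborhood of it. Proposition 4.1(iii) and Lemma 4.3(b) give
$$
v_{\theta^0}(n^{-1/2})/Z_n(D_l)=O_P(1).
$$
Together with (4.7), this proves (1).

*Proof of (3).* Let $\theta\in A_l$ and $\theta'\in A_{l'}$ with $l'\ne l$. Under any relabeling, more than $2s>k^\beta$ components pass from $U_l$ to $U_{l'}$, and each moves by more than $\delta$. So a local sampler can leave $A_l$ only by entering $B$. Its law at any time is at most $\Pi_n/\Pi_n(D_l)$. The probability of leaving within $T$ steps is thus at most $T\,\Pi_n(B)/\Pi_n(D_l)$, and (3) follows from (1) and (2).

### Step 4: A sampler that attains the exponent

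For $2\le l\le k_0$ and $0\le i\le k-\sigma$, put
$$
E_{l,i}:=\{N_1\ge k-\sigma-i,\ N_l\ge i\}.
$$
Then $E_{l,0}=D_1$ and $E_{l,k-\sigma}=D_l$.

The sampler chooses one of these sets $E$ uniformly at random. If $\theta\in E$, it draws $\theta'$ from $\Pi_n(\cdot\mid E)$, and otherwise it stays at $\theta$. For two points of the same set, $k-\sigma$ components can be matched within the same balls, so the sampler is local. Its kernel is an average of orthogonal projections in $L^2(\Pi_n)$, so it is reversible and positive semidefinite.

The set $E_{l,i}\cap E_{l,i+1}$ is a neighborhood of any point of $\Theta^*$ with $j_l=i+1$, $j_1=k-i-k_0+1$, and all other clusters of size one. By Proposition 4.2, one such point has $2\lambda(\theta)\le2c_d(k/2)^\beta+O(\eta_k)$. Apply Proposition 4.1(iii) and Lemma 4.3(b) at this point, and use (4.4) with $x=0$. We obtain
$$
1/\omega_n=O_P\bigl(n^{\Gamma_k+O(\eta_k)}\bigr),\qquad\omega_n:=\min_{l,i}\Pi_n(E_{l,i}\cap E_{l,i+1}).
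$$

For $F\in L^2(\Pi_n)$, let $m_E$ be the mean of $F$ on $E$, and let $V_E:=\int_E(F-m_E)^2d\Pi_n$. The Dirichlet form $\mathcal E(F)$ of the sampler is the average of the $V_E$. For consecutive sets $E$ and $E'$,
$$
(m_E-m_{E'})^2\le2(V_E+V_{E'})/\omega_n.
$$
Let $W$ be the union of all the sets. Summing along the chains that start at $D_1$ gives
$$
\int_W(F-m_{D_1})^2d\Pi_n\lesssim\mathcal E(F)/\omega_n.
$$
So the spectral gap on the invariant set $W$ is $\gtrsim\omega_n$.

By (4.6), any $\nu\le(\log n)\Pi_n$ gives mass $o_P(1)$ to the complement of $W$. After $t$ steps, the total variation distance is therefore $\lesssim(\log n)e^{-c\omega_nt}+o_P(1)$. This proves (4) for a large enough $C$. ∎

## 5. Conclusion

We have shown that the posterior of an overfitted Gaussian mixture has one mode for each true component, and that these modes are separated by an entropic barrier of height about $\Gamma_k\log n$. Consequently the Gibbs sampler has no mixing bound polynomial in $n$ and $k$, even with a correct model, a warm start and labels ignored.

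The results are asymptotic in $n$ for fixed $k$, and we have not optimized $k_1$ or $C$. The sampler in Step 4 is idealized. It shows that the exponent cannot be improved for local samplers as a class, but it gives no upper bound for the Gibbs sampler. It also remains to treat full covariance matrices, Dirichlet parameters that decrease with $k$, and nonlocal methods such as tempering.

## Appendix A. Proof of Proposition 4.1

### A.1. Linear independence

Put $\varphi_{l,h}:=\partial_\mu^h\varphi_{u_l^*}/h!$. These signed measures, together with the $\varphi_u$ for $u\in\bar{\mathcal U}\setminus\{u_1^*,\dots,u_{k_0}^*\}$, are linearly independent.

Indeed, only $\varphi_\infty$ charges the point $\infty$. The moment generating function of a finite combination of the others is a sum of polynomials times exponentials of distinct quadratic polynomials without constant term. Along a generic ray, one nonzero term dominates all the others.

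In particular, $\theta\in\Theta^*$ if and only if the total weight at each $u_l^*$ is $w_l^*$.

### A.2. Truncation of the moment expansion

Let $q_0:=\sum_l\varphi_{(\mu_l^*,\,3v_l^*/4)}$ and $\mathcal H:=L^2(dx/q_0)$. The norm of $\mathcal H$ dominates the $L^1$ norm up to a constant. Gaussian tail bounds show that $u\mapsto\varphi_{u_l^*+u}$ extends holomorphically to a complex neighborhood of $0$, with values in the complexification of $\mathcal H$. By the heat equation $\partial_{v_r}\varphi=\frac12\partial_{\mu_r}^2\varphi$, its Taylor series is $\sum_hP_h(u)\varphi_{l,h}$. For a cluster at $u_l^*$ whose reference weights $a$ sum to $w_l^*$, we therefore have
$$
\sum_iw_i\varphi_{u_l^*+u_i}-w_l^*\varphi_{u_l^*}=\sum_{|h|\le R}M_h\varphi_{l,h}+T,\qquad T:=\sum_{|h|>R}M_h\varphi_{l,h}.
$$

**Lemma A.1.** *Near $(w,u)=(a,0)$ we have $\|T\|_{\mathcal H}\lesssim|u|\max_{1\le|h|\le R}|M_h|$.*

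*Proof.* Work in the Noetherian local ring of analytic germs at $(a,0)$, with maximal ideal $\mathfrak m$. Let $I$ be the ideal generated by the products of a coordinate of $u$ with some $M_h$, $1\le|h|\le R$.

Give $w,\mu,v$ the degrees $0,1,2$. Then $M_h$ is homogeneous of degree $|h|$. By the choice of $R$, it follows that $M_h\in I$ whenever $|h|>R$.

Let $\ell$ be a continuous linear functional on $\mathcal H$. Truncating the series shows that $\ell(T)\in I+\mathfrak m^r$ for every $r$. By Krull's intersection theorem, $\ell(T)\in I$. So the asserted bound holds for $\ell(T)$, with a constant and a neighborhood that depend on $\ell$.

Suppose that the bound fails for $\|T\|_{\mathcal H}$. Since $T$ vanishes wherever the right-hand side does, there is a sequence tending to $(a,0)$ along which $T/(|u|\max|M_h|)$ is defined and unbounded. This sequence is weakly bounded by the previous paragraph, which contradicts the uniform boundedness principle. ∎

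### A.3. Comparison of distances

Fix $\theta^0\in\Theta^*$ and group the indices as at $\theta^0$. For $\theta$ near $\theta^0$, let $M_{l,h}$ be the moments of the $l$-th group, and put
$$
\mathcal M(\theta):=\sum_l\sum_{|h|\le R}|M_{l,h}|+\sum_{i\text{ stray}}w_i.
$$
Lemma A.1 gives $\rho\lesssim\mathcal M$. Together with weak continuity, it also gives, for each continuous function $g$ on $\bar{\mathcal X}$ and as $\theta\to\theta^0$,
$$
\int g\,d(p_\theta-q)=\sum_l\sum_{|h|\le R}M_{l,h}\int g\,d\varphi_{l,h}+\sum_{i\text{ stray}}w_i\int g\,d\varphi_{u_i^0}+o(\mathcal M).
$$
By A.1, we can choose a finite family $g$ of continuous functions dual to the distinct measures on the right. Strays at a common location cannot cancel, because their weights are nonnegative. Hence, near $\theta^0$,
$$
\Bigl|\int g\,d(p_\theta-q)\Bigr|\asymp\mathcal M(\theta)\asymp\rho(\theta).\tag{A.1}
$$
Near a point outside $\Theta^*$, a single continuous function separates $p_\theta$ from $q$. By compactness, finitely many of these functions suffice on all of $\bar\Theta$. This proves (i).

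Suppose that $\theta^0$ has no strays. Near $\theta^0$ we have $p_\theta\gtrsim q_0$, and so
$$
\mathrm{KL}(q\|p_\theta)\le\int\frac{(p_\theta-q)^2}{p_\theta}\lesssim\|p_\theta-q\|_{\mathcal H}^2\lesssim\mathcal M(\theta)^2.\tag{A.2}
$$

### A.4. Volumes

First drop the constraint $\sum_iw_i=1$, and give the weights the measure $\prod_iw_i^{\alpha-1}dw$. On a small product neighborhood, the measure of $\{\mathcal M\le\varepsilon\}$ factors over the clusters and the strays, up to constant multiples of $\varepsilon$. Each cluster contributes the volume in Theorem 1.1, and each stray contributes $O(\varepsilon^\alpha)$.

Now write $w=r\tilde w$ with $\tilde w$ in the simplex. The measure becomes a constant times $r^{k\alpha-1}dr$ times the Dirichlet law of $\tilde w$. The function $\mathcal M$ is Lipschitz in $w$ and is at least $|r-1|$, so
$$
\mathcal M(w,u)\asymp|r-1|+\mathcal M(\tilde w,u).
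$$
Restoring the constraint therefore divides the volume by a factor $\asymp\varepsilon$.

Hence $\pi(V\cap\{\mathcal M\le\varepsilon\})\lesssim v_{\theta^0}(\varepsilon)$ for small neighborhoods $V$, and the two sides have the same order when there are no strays. Statements (ii) and (iii) follow from (A.1) and (A.2). ∎

## Appendix B. Proof of Proposition 4.2

Put $m_0:=(3(d+1)!\,j)^{1/(d+1)}$. Then
$$
\frac{m_0^d}{d!}=\frac{3(d+1)j}{m_0}=c_dj^\beta,\qquad m_0^{d-1}=O(\eta_j).
$$
We always have $\Lambda(a)\ge0$, and $\Lambda(a)\le(2d+1)j$ when all entries of $a$ are positive. We may therefore assume that $j$ is large.

### B.1. The upper bound

We shrink the whole cluster, so that the high moments are automatically small, and we control the low moments with the weights. The resulting count is the one used for three-layer networks in [14], here with budget $3dj$ and price $|h|$ for the moment $M_h$. Our weights must remain positive. For this we use Gauss–Hermite quadrature with a common shift of the variances, a device also used in [24].

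Let $m:=\lceil m_0\rceil$, so that $m^d\le j$. Take the product Gauss–Hermite rule with $m^d$ nodes for the standard normal law. Assign each component $i$ to a node $y_i$, using every node. Let $a$ divide the weight of each node equally among its components, and set $\hat u_i:=(y_i,-\mathbf 1)$.

The functions $P_h(\cdot,-\mathbf 1)$ are the Hermite polynomials. The rule is exact up to degree $2m-1$ in each variable, which has two consequences. First, $M_h(a,\hat u)=0$ for $|h|<m$. Second, the matrix $(P_h(\hat u_i))_{|h|<m,\,i\le j}$ has full row rank, by orthogonality. Thus $(M_h)_{|h|<m}$ is a submersion at its zero $(a,\hat u)$.

Consequently, in a fixed small neighborhood of $(a,\hat u)$, the set on which $|M_h|\le t^{m-|h|}$ for all $|h|<m$ has volume
$$
\asymp\prod_{|h|<m}t^{m-|h|}=t^{\binom{m+d}{d+1}}\qquad(t\to0).
$$
Apply the dilation $(\mu_i,v_i)\mapsto(t\mu_i,t^2v_i)$, whose Jacobian is $t^{3dj}$. The image lies near $(a,0)$, and on it $|M_h|\lesssim t^m$ for all $|h|\le R$. Therefore
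$$
\Lambda(a)\le\frac{3dj+\binom{m+d}{d+1}}m\le\frac{3dj}{m_0}+\frac{m_0^d}{(d+1)!}+O(m_0^{d-1})=c_dj^\beta+O(\eta_j).
$$

### B.2. Two lemmas on heat polynomials

Let $Q:=[-1,1]^2$, with normalized Lebesgue measure. The first lemma concerns $d=1$. It is a two-dimensional stability estimate of the kind studied in [18], and we prove it directly.

**Lemma B.1.** *Let $m\ge1$ and $\tau=3/(m+3)$. Then $\int_Q|\psi|^{-\tau}$ is bounded uniformly over all $\psi\in P_m+\operatorname{span}(P_0,\dots,P_{m-1})$.*

*Proof.* Let $\mathcal P:=\operatorname{span}(P_0,\dots,P_m)$. For $\psi\in\mathcal P$, the generating function gives
$$
\psi(u+\cdot)=\sum_rc_r(u)P_r,\qquad c_r=\partial_\mu^r\psi/r!,\qquad\partial_v\psi=\tfrac12\partial_\mu^2\psi.
$$
The *order* of $\psi\ne0$ at $u$ is the least $r$ with $c_r(u)\ne0$.

We claim that every pair $(\psi_0,u_0)$ with $\psi_0\ne0$ has a product neighborhood $\mathcal V\times V$ such that $\sup_{\psi\in\mathcal V}\int_V|\psi|^{-\tau}<\infty$. The lemma follows from this claim by homogeneity and by the compactness of $Q$ and of the unit sphere of $\mathcal P$.

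We use induction on the order $r$ of $\psi_0$ at $u_0$. The case $r=0$ is trivial. If $r=1$, then $\partial_\mu\psi_0(u_0)\ne0$, and the claim holds because $\tau<1$.

Let $r\ge2$. At $(\psi_0,u_0)$,
$$
\partial_\mu c_{r-1}=rc_r\ne0,\qquad\partial_\mu c_{r-2}=0,\qquad\partial_vc_{r-2}=\tbinom r2c_r\ne0.
$$
By the implicit function theorem, each $\psi$ near $\psi_0$ has a point near $u_0$ at which $c_{r-1}=c_{r-2}=0$. Translate this point to the origin and divide by $c_r$. Then
$$
\psi=P_r+\sum_{i\le r-3}b_iP_i+\sum_{i>r}b_iP_i,
$$
where the lower coefficients are small and the upper ones are bounded. Put
$$
\|u\|:=\max(|\mu|,|v|^{1/2}),\qquad[b]:=\max_{i\le r-3}|b_i|^{1/(r-i)},
$$
with $[b]=0$ if $r=2$.

Let $\mathcal K$ be the compact set of pairs $(P_r+\sum_{i\le r-3}b_i'P_i,\ u)$ with $\frac12\le\max(\|u\|,[b'])\le1$. Every pair in $\mathcal K$ has order less than $r$. Indeed, $c_{r-1}=r\mu$ and $c_{r-2}=\binom r2(\mu^2+v)$ vanish together only at $u=0$, and there some $b_i'$ is nonzero. Cover $\mathcal K$ by finitely many product neighborhoods given by the induction hypothesis.

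For dyadic $t$, consider the shell $S_t:=\{u:t/2<\max(\|u\|,[b])\le t\}$. The rescaled polynomial $t^{-r}\psi(t\mu,t^2v)$ has coefficients $b_it^{i-r}$, which are $O(t)$ for $i>r$. Paired with any point of the rescaled shell, it is therefore within $O(t)$ of $\mathcal K$. For all $t$ up to some dyadic $t_1>0$, these pairs lie in the finite cover, and so
$$
\int_{S_t}|\psi|^{-\tau}\lesssim t^{3-r\tau}.
$$
Since $r\tau<3$, the sum over dyadic $t\le t_1$ converges. For $\psi$ close to $\psi_0$ we have $[b]\le t_1$, and then the shells cover $\{0<\|u\|\le t_1\}$. This completes the induction. ∎

We return to general $d$. Regard $u\in Q^d$ as $d$ blocks $u^r=(\mu_r,v_r)$, so that $P_h(u)=\prod_rP_{h_r}(u^r)$. Put
$$
L:=\binom{m+d}d,\qquad K:=L+\frac13\binom{m+d}{d+1},\qquad\mathbf P(u):=(P_h(u))_{|h|\le m}\in\mathbb R^L.
$$
Note that $K=\sum_{|h|\le m}(1+h_r/3)$ for each $r$. The next lemma is a determinant inequality of Oberlin type; see [11] for the relation between such inequalities and negative moments of determinants.

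**Lemma B.2.** *There is $c>0$ such that every measurable $E\subset Q^d$ of normalized measure $|E|>0$ contains points $y_1,\dots,y_L$ with $|\det(\mathbf P(y_1),\dots,\mathbf P(y_L))|\ge c|E|^K$.*

*Proof.* Let $u$ be uniform on $E$. Let $I_r\ge0$ be the mean relative entropy of the conditional law of $u^r$ given $u^1,\dots,u^{r-1}$, with respect to the uniform law on $Q$. By the chain rule, $\sum_rI_r=\log(1/|E|)$.

Order the multi-indices lexicographically, with the last coordinate most significant. Let $\psi$ be $P_h$ plus a linear combination of earlier polynomials. As a function of $u^d$, it lies in the span of $P_0,\dots,P_{h_d}$. Its coefficient of $P_{h_d}$ is a polynomial $\psi'$ of the same form in the first $d-1$ blocks, and $\psi'\neq0$ almost surely.

Condition on the first $d-1$ blocks. The Donsker–Varadhan inequality [7] states that $\int g\,d\nu\le\mathrm{KL}(\nu\|\mathrm{unif})+\log\int_Qe^g$. Apply it to $g=-\frac3{h_d+3}\log|\psi/\psi'|$, and use Lemma B.1. The case $h_d=0$ is trivial. We obtain
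$$
\mathbb E\log|\psi|\ge\mathbb E\log|\psi'|-(1+h_d/3)(I_d+C_m),
$$
where $C_m$ depends only on $m$. Iterating over the blocks gives
$$
\mathbb E\log|\psi|\ge-\sum_r(1+h_r/3)(I_r+C_m).\tag{B.1}
$$

Now choose the points one at a time. Given $y_1,\dots,y_{i-1}$, the ratio of the $i$-th leading minor to the previous one is, as a function of $y_i$, a polynomial $\psi$ of the above form. Choose $y_i\in E$ at which $\log|\psi|$ is at least its mean. Summing (B.1) over $|h|\le m$ gives
$$
\log|\det|\ge-K\bigl(\log(1/|E|)+dC_m\bigr).\qquad∎
$$

### B.3. The lower bound

Let $J:=\lfloor1/\alpha\rfloor+2$. We claim that, for every $a$,
$$
j>JL+K\quad\Longrightarrow\quad\Lambda(a)\ge L.\tag{B.2}
$$

By scaling, we may assume that $a\in[0,1)^j$. Let the $u_i$ be uniform on $Q^d$, and let the $w_i$ have density $\alpha w^{\alpha-1}$ on $[0,1]$, all independent. If $|M_h|\le\varepsilon$ for $|h|\le R$, then $|M_h|\lesssim\varepsilon$ for $|h|\le m$, by the choice of $R$. So it suffices to show that $\sum_iw_i\mathbf P(u_i)$ has a bounded density on $\mathbb R^L$.

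For a set $S$ of $L$ indices, let $\Delta_S:=|\det(\mathbf P(u_i))_{i\in S}|$, which is positive almost surely. Choose disjoint sets $S_1,\dots,S_J$ greedily, each maximizing $\Delta_S$ among the indices not yet used. Put $\Delta:=\Delta_{S_J}$, the smallest of these determinants.

Condition on $u$, and let $p:=J/(J-1)$. Since $\alpha>1/J$, the density of $w_i$ is in $L^p$. Hence $\sum_{i\in S_r}w_i\mathbf P(u_i)$ has a density whose $L^p$ norm is $\lesssim\Delta_{S_r}^{-1/J}$. By Young's convolution inequality, the conditional density of the whole sum is $\lesssim1/\Delta$. It remains to show that $\mathbb E[1/\Delta]<\infty$.

We use a sample compression argument. For a set $S$ of $L$ indices, let
$$
E_S:=\Bigl\{y\in Q^d:\mathbf P(y)=\sum_{i\in S}t_i\mathbf P(u_i)\text{ with all }|t_i|\le1\Bigr\}.
$$
Any $L$ points of $E_S$ have determinant at most $L!\,\Delta_S$ in absolute value. Lemma B.2 therefore gives $|E_S|\lesssim\Delta_S^{1/K}$. By Cramer's rule and the maximality of $S_J$, all $j-JL$ unused points lie in $E_{S_J}$. Taking a union bound over the finitely many choices of $S_1,\dots,S_J$, and conditioning on the points in these sets, we get
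$$
\mathbb P(\Delta\le t)\lesssim t^{(j-JL)/K}.
$$
The exponent exceeds $1$, so $\mathbb E[1/\Delta]<\infty$. This proves (B.2).

Finally, take $m:=\lfloor m_0\rfloor-d-C_1$ with $C_1:=3(d+1)(J+1)+1$. Then $L\le m_0^d/d!$, and
$$
\frac13\binom{m+d}{d+1}\le j\Bigl(1-\frac{C_1}{m_0}\Bigr)=j-\frac{C_1}{3(d+1)}\cdot\frac{m_0^d}{d!}<j-(J+1)L.
$$
So (B.2) applies, and $\Lambda(a)\ge L\ge m^d/d!=c_dj^\beta-O(\eta_j)$. ∎
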